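\documentclass[journal]{IEEEtran}
\usepackage{amssymb, amsthm, amsmath, cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\co}{\mathsf{co}}
\newcommand{\as}{\mathsf{a}}

\title{Star Networks with Incorrect Beliefs and $M$ Hypotheses:\\ The Optimal Risk Exponent and the Exact Number of Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a star network of selfish Bayesian agents with possibly incorrect priors, whose fusion agent assumes that everyone shares its own prior. For two hypotheses and sub-Gaussian observations, Seo, Raman, and Varshney showed that one common belief attains the risk exponent of a cooperative team. They asked what happens under heavy tails, and whether $M(M-1)/2$ groups of agents suffice for $M$ hypotheses, as they do in a team. We determine the optimal exponent for every $M$ with no tail assumption. The number of local beliefs needed in the worst case is one for $M=2$ and exactly $M(M-1)$ for every $M\ge3$, twice the suggested number.

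We also measure what is lost when $M\ge3$. Identical beliefs can fall short of diverse beliefs by an unbounded factor in the exponent, and the best beliefs can fall short of a team by an unbounded factor. Tails act only through the moments of the fusion agent's own likelihood ratio. They never affect the optimum for two hypotheses, but can reduce it by an arbitrarily large factor for three or more.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a fault in a plant has one of several possible causes, and that a manager polls many inspectors before naming it. Every inspector runs a test and reports the cause that looks most plausible in light of personal experience. The manager runs a test too, and reads the reports as though the inspectors' experience were the same as the manager's. An organizer who trains the staff cannot dictate their decisions, but can influence how common each of them thinks the causes are. Should all inspectors be trained alike? If not, how many kinds of training are needed? The same questions arise whenever a crowd labels data with more than two classes.

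Seo, Raman, and Varshney \cite{SRV} introduced this model for two hypotheses. Their asymptotic theorem \cite[Thm.~2]{SRV} says that, for sub-Gaussian observations, a single belief shared by all agents gives the best risk exponent, and that this exponent equals that of a fully cooperative network. They left open the cases of heavy tails and of $M\ge3$ hypotheses. In particular, they asked whether the $M(M-1)/2$ groups that suffice for a cooperative network \cite{Tsitsiklis} also suffice in their model.

We make two contributions. First, we extend the theorem to any number of hypotheses and any mutually absolutely continuous observation laws. Thm.~\ref{thm:exponent} gives the exact exponent of a given assignment of beliefs. Thm.~\ref{thm:main} gives the optimal exponent and shows that $M(M-1)$ groups always suffice. Its binary case is \cite[Thm.~2]{SRV} without sub-Gaussianity.

Second, we show that this extension is sharp. By Thm.~\ref{thm:sharp}, for every $M\ge3$ there is a model with bounded continuous observations in which all $M(M-1)$ groups are needed. The question of \cite{SRV} therefore has a negative answer. By Thm.~\ref{thm:gap}, each of the two conclusions of the binary theorem can fail by an unbounded factor once $M\ge3$.

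Several lines of work are related. Tsitsiklis \cite{Tsitsiklis} found the cooperative exponent, and our upper bound on the number of groups adapts his linear programming argument. For two hypotheses, Chen and Papamarcou \cite{ChenP} proved the asymptotic optimality of identical cooperative rules without moment assumptions, and Sanjari \emph{et al.} \cite{Sanjari} recently treated existence and symmetry of optimal policies. Chen and Wang \cite{ChenW} study a fusion center that knows the groups and their sizes but not who belongs to which, and that tests optimally given this knowledge. Boroumand and Guill\'en i F\`abregas \cite{BG} give the exponents of a mismatched binary likelihood ratio test with i.i.d.\ data, and our pairwise exponents are of the same Chernoff type. Chierichetti and Kleinberg \cite{CK} design voter strategies for plurality elections with many alternatives. Incorrect or diverse priors are also known to help in cascades \cite{Cascades} and in teams with quantized priors \cite{RVG}.

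In the present model, unlike the cooperative and anonymous ones, the fusion rule cannot be fitted to the local rules. It is determined by a single belief. Hence mistaking $h$ for $g$ and mistaking $g$ for $h$ cannot in general be balanced at the fusion agent, and they become separate constraints on the local beliefs. Most of our effort goes into proving that all these constraints can matter at once, even after the fusion belief is optimized.

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:exp} derives the optimal exponent, Sec.~\ref{sec:diverse} shows that diverse beliefs are necessary, and Sec.~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Description and Preliminary}\label{sec:model}
\subsection{Model}
The hypothesis $H\in[M]=\{1,\dots,M\}$ has a prior $\pi$ of full support. Given $H=h$, the private signals $Y_0,\dots,Y_N$ are i.i.d.\ with density $f_h$ with respect to some reference measure. As in \cite{SRV}, these laws are mutually absolutely continuous. We assume nothing else about them. A wrong decision under $H=h$ costs $c_h>0$. For $M=2$ these are the false alarm and missed detection costs.

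A belief is a distribution $q$ of full support on $[M]$. It acts through the \emph{weights} $w_h=c_hq(h)$, and every positive weight vector arises, up to scale, from some belief. A local agent with belief $q$ minimizes its perceived risk by declaring the $a$ that maximizes $w_af_a(Y_i)$. Ties go to the smallest index. The \emph{channel} of the belief is
\[
W_q(a|h)=\mathbb P[\wh H_i=a\mid H=h].
\]
The fusion agent has belief $q_0$, with weights $w_{0,h}$, and attributes it to everyone. It declares the $h$ that maximizes
\begin{equation}\label{eq:fusion}
w_{0,h}f_h(Y_0)\prod_{i=1}^NW_{q_0}(\wh H_i|h).
\end{equation}
A decision that is impossible under $q_0$ is so for all $h$, and it is omitted from the product. The true risk is
\[
R_0^{(N)}=\sum_hc_h\pi_h\,\mathbb P[\wh H_0\ne h\mid H=h].
\]

Let $\mathcal W$ be the closure of the set of channels $W_q$. It is compact. By absolute continuity, a sequence of events has vanishing probability under one hypothesis only if it does under all of them. So all rows of any $W\in\mathcal W$ have the same support.

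\begin{defi}
A \emph{design} consists of a fusion belief $q_0$ and, for each $N$, beliefs for the $N$ local agents, such that the empirical distribution of their channels converges weakly to some $\mu$ on $\mathcal W$. Its \emph{risk exponent} is $\liminf_N-\frac1N\log R_0^{(N)}$. Let $\beta^*$ be the supremum of the exponent over all designs. Let $\beta_k$ be the supremum over designs with at most $k$ distinct local beliefs for each $N$.
\end{defi}

The fusion belief is a constant, as in \cite[Thm.~2]{SRV}, while the local beliefs may change with $N$. We write $\beta_\co$ for the best exponent over arbitrary $[M]$-valued local rules and arbitrary fusion rules, all of which may change with $N$. Thus $\beta_1\le\beta_2\le\dots\le\beta^*\le\beta_\co$.

\subsection{Definition and Notation}
Put $K=M(M-1)$. Logarithms are natural, $\mathbb P_h$ and $\mathbb E_h$ refer to $H=h$, and $e_1,\dots,e_M$ are the unit vectors of $\mathbb R^M$. The letter $c$ without a subscript is a positive constant that may change between lines. For $h\ne g$, let
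\[
\ell_{hg}(a)=\log\frac{W_{q_0}(a|g)}{W_{q_0}(a|h)},\qquad L_{hg}=\log\frac{f_g(Y_0)}{f_h(Y_0)},
\]
with $\ell_{hg}(a)=0$ if $a$ is impossible under $q_0$. Integrating $w_{0,g}f_g\ge w_{0,h}f_h$ over the decision region of $g$ gives
\begin{equation}\label{eq:onevote}
\ell_{hg}(g)\ge\log(w_{0,h}/w_{0,g})\quad\text{if $g$ is possible under $q_0$.}
\end{equation}
The \emph{tail index} of the pair $(h,g)$ is
\begin{align}
s_{hg}&=\sup\{s\ge0:\mathbb E_he^{sL_{hg}}<\infty\}\nonumber\\
&=\liminf_{x\to\infty}-\tfrac1x\log\mathbb P_h[L_{hg}>x].\label{eq:tail}
\end{align}
The two expressions agree by Markov's inequality and integration of the tail. Since $\mathbb E_he^{L_{hg}}=1$, we have $s_{hg}\in[1,\infty]$. Finally, define
\begin{align*}
\Lambda_{hg}(s)&=\int\log\sum_aW(a|h)e^{s\ell_{hg}(a)}\,d\mu(W),\\
E_{hg}(q_0,\mu)&=\sup_{0\le s<s_{hg}}-\Lambda_{hg}(s),\\
C_{hg}(\mu)&=\sup_{0<s<1}-\int\log\sum_aW(a|h)^{1-s}W(a|g)^s\,d\mu(W).
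\end{align*}
For a point mass $\mu=\delta_W$, the last quantity is the Chernoff information between two rows of $W$.

\begin{lem}\label{lem:holder}
$\min\{E_{hg},E_{gh}\}\le C_{hg}(\mu)$ for every $q_0$.
\end{lem}
\begin{IEEEproof}
For $s,s'>0$ put $t=s/(s+s')$. Since $\ell_{gh}=-\ell_{hg}$ and $(1-t)s=ts'$, H\"older's inequality gives $(1-t)\Lambda_{hg}(s)+t\Lambda_{gh}(s')\ge-C_{hg}(\mu)$.
\end{IEEEproof}

\section{Optimal Risk Exponent for $M$ Hypotheses}\label{sec:exp}
\subsection{Exponent of Given Beliefs}
By \eqref{eq:fusion}, the fusion agent strictly prefers $g$ to $h$ exactly when
\begin{equation}\label{eq:pair}
\sum_{i=1}^N\ell_{hg}(\wh H_i)+L_{hg}>\log(w_{0,h}/w_{0,g}).
\end{equation}
An error can come from atypical local decisions, from a value of $L_{hg}$ of order $N$, or from both. The restriction $s<s_{hg}$ in $E_{hg}$ accounts exactly for the role of $L_{hg}$.

\begin{thm}\label{thm:exponent}
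The risk exponent of a design is $\min_{h\ne g}E_{hg}(q_0,\mu)$. Moreover, if the lower limits in \eqref{eq:tail} are limits, then $\limsup_N-\frac1N\log R_0^{(N)}\le\beta^*$ for every $q_0$ and all local beliefs, whether or not their empirical distributions converge.
\end{thm}
\begin{IEEEproof}
We apply the Chernoff bound to \eqref{eq:pair} and match it by a change of measure. See App.~\ref{app:exponent}.
\end{IEEEproof}

The relevant tail is that of the likelihood ratio, not that of the signal. Additive Gaussian, Laplace, and Cauchy noise all give $s_{hg}=\infty$, and then the second assertion applies.

\subsection{Optimal Beliefs}
\begin{thm}\label{thm:main}
Let $M\ge2$, and let the observation laws be mutually absolutely continuous.
\begin{enumerate}
\item[(a)] For every $k$,
\begin{equation}\label{eq:betak}
\beta_k=\sup\ \min_{h\ne g}E_{hg}\Big(q_0,\sum_{j=1}^k\nu_j\delta_{W_{q_j}}\Big),
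\end{equation}
where the supremum is over beliefs $q_0,\dots,q_k$ and probability vectors $\nu$. Furthermore, $\beta^*=\beta_{M(M-1)}$.
\item[(b)] If $M=2$, then
\[
\beta_1=\beta^*=\beta_\co=\sup_qC_{12}(\delta_{W_q}),
\]
and giving all $N+1$ agents the belief $q$ attains $C_{12}(\delta_{W_q})$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Once the parameters $s$ are fixed, the $M(M-1)$ exponents are linear in $\mu$, and Carath\'eodory's theorem applies. See App.~\ref{app:main}.
\end{IEEEproof}

Formula \eqref{eq:betak} does not involve $\pi$, so the organizer need not know the true prior for any $M$. Part (b) needs no tail condition because a common belief makes the optimal $s$ lie in $[0,1]$, where $\mathbb E_he^{sL_{hg}}\le1$.

\section{Asymptotic Necessity of Diverse Beliefs}\label{sec:diverse}
\subsection{Number of Beliefs}
The proof of Thm.~\ref{thm:main}(a) does not use the $M-1$ free parameters of $q_0$. For $M=2$, that freedom reduces two groups to one, and one might expect a similar saving in general. There is none. Call a model \emph{tie-free} if, under every belief, ties in the local rule have probability zero.

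\begin{thm}\label{thm:sharp}
For every $M\ge3$ there is a tie-free model, with bounded real observations that have densities and bounded likelihood ratios, in which
\[
\beta_{M(M-1)-1}<\beta^*<\beta_\co.
\]
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:sharp}.
\end{IEEEproof}

The model is a small perturbation of an $M$-ary symmetric channel. We add rare symbols that nearly tie two hypotheses, and tune their likelihoods under a third hypothesis. This makes a weighted sum of the $K$ exponents have exactly $K$ separated maximizers as a function of the local channel, and balancing the exponents requires all of them. Another $M$ rare symbols penalize every small change of the fusion agent's channel. The observations are bounded, hence sub-Gaussian, so the failure is due to the number of hypotheses alone.

\subsection{Identical Beliefs and Heavy Tails}
The gaps in Thm.~\ref{thm:sharp} are small. In other models, the losses from identical beliefs and from the lack of cooperation are arbitrarily large.

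\begin{thm}\label{thm:gap}
Fix $M\ge3$. For all small $\delta>0$ and all $0\le\kappa\le\delta^2$, there is a tie-free model $\mathcal M_{\delta,\kappa}$, within total variation $O(\kappa)$ of $\mathcal M_{\delta,0}$, such that
\begin{align*}
\kappa=0:&\qquad\beta_1=O(\delta^{3/2}),\qquad\beta^*\ge c\delta,\\
\kappa>0:&\qquad\beta^*=O(\delta^{3/2}),\qquad\beta_\co\ge c\delta.
\end{align*}
The constants depend only on $M$.
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:gap}.
\end{IEEEproof}

Here a signal occasionally gives evidence \emph{against} one hypothesis. An agent conveys that evidence well only if it favored that hypothesis beforehand, so different agents should have different favorites. The fusion agent is unaware of this arrangement and gives each decision very little weight. This is harmless when the tail indices are large. For $\kappa>0$ they equal one, and the fusion agent too often lets its own signal overrule the crowd.

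\section{Conclusion and Discussion}\label{sec:conc}
We found the optimal risk exponent of a star network with incorrect beliefs for any number of hypotheses and any tails. In the worst case it takes one local belief for $M=2$ and exactly $M(M-1)$ for $M\ge3$. Two hypotheses are also the only case in which identical beliefs are always optimal, or in which the cooperative exponent is always reached.

Two questions remain. Our models for $M\ge3$ are constructed for the purpose, and we have not determined how many beliefs additive Gaussian noise needs. Also, for $M\ge3$ we have not treated a fusion belief that varies with $N$. For $M=2$ such a belief cannot help, because $\beta^*=\beta_\co$.

\appendices
\section{Proof of Thm.~\ref{thm:exponent}}\label{app:exponent}
Fix $h\ne g$. Write $S_N=\sum_i\ell_{hg}(\wh H_i)$ and $\Lambda=\Lambda_{hg}$. The function $\Lambda$ is smooth and convex. By weak convergence, $\frac1N\log\mathbb E_he^{sS_N}$ and its derivative converge to $\Lambda(s)$ and $\Lambda'(s)$.

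An error under $h$ requires \eqref{eq:pair}, with weak inequality, for some $g$. For $0\le s<s_{hg}$, Markov's inequality bounds the probability of this event by $e^{N\Lambda(s)+o(N)}$. So the exponent is at least $\min E_{hg}$.

Conversely, \eqref{eq:pair} implies an error under $h$. We show that the exponent is at most $E_{hg}$. Tilt the law of the decisions by $e^{sS_N}$ with $s\ge0$. The summands remain independent and bounded, so $S_N/N\to\Lambda'(s)$ in probability under the tilted law. Hence, for $\epsilon>0$,
\begin{equation}\label{eq:tilt}
\mathbb P_h\big[|\tfrac{S_N}N-\Lambda'(s)|<\epsilon\big]\ge e^{N(\Lambda(s)-s\Lambda'(s)-s\epsilon)-o(N)}.
\end{equation}

\emph{Case 1: $\Lambda'(s)>0$ for some $s\in[0,s_{hg})$.} Take $\epsilon<\Lambda'(s)$ in \eqref{eq:tilt}. The independent variable $L_{hg}$ exceeds some constant with positive probability, so the exponent is at most $s\Lambda'(s)-\Lambda(s)$. Let $s$ decrease to $s^*=\inf\{s\ge0:\Lambda'(s)>0\}$. Then $s^*\Lambda'(s^*)=0$, and the bound tends to $-\Lambda(s^*)=E_{hg}$.

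\emph{Case 2: $s_{hg}<\infty$ and $\Lambda'\le0$ on $[0,s_{hg}]$.} Take $s=s_{hg}$ and $b=2\epsilon-\Lambda'(s)>0$. By \eqref{eq:tail} and monotonicity of the tail, $\mathbb P_h[L_{hg}>Nb]\ge e^{-Nbs-o(N)}$ along a subsequence. Multiplying by \eqref{eq:tilt} bounds the exponent by $-\Lambda(s)+3s\epsilon=E_{hg}+3s\epsilon$.

\emph{Case 3: $s_{hg}=\infty$ and $\Lambda'\le0$ on $[0,\infty)$.} We show that the exponent is zero. Letting $s\to\infty$ gives
\[
\int\max_{a\in\operatorname{supp}W}\ell_{hg}(a)\,d\mu(W)\le0.
\]
So $\Lambda_{gh}'(0)\ge0$ and $E_{gh}=0$. If $\Lambda_{gh}'(0)>0$, apply Case 1 to $(g,h)$. Otherwise $\ell_{hg}$ is constant on the support of $\mu$-almost every $W$. The function
\[
\varphi(W)=\max_v\min_{k\in\{h,g\}}W(\{a:\ell_{hg}(a)=v\}\mid k)
\]
is continuous and positive on $\mathcal W$, and it equals one $\mu$-almost everywhere. Thus some value of $S_N$ has probability $e^{-o(N)}$ under both $h$ and $g$. Given this value, $Y_0$ alone determines which of $h,g$ is ruled out by their comparison. The two error probabilities therefore sum to at least $e^{-o(N)}\int\min(f_h,f_g)$.

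For the last assertion, any subsequence has a further subsequence along which the empirical distributions converge to some $\mu$. If \eqref{eq:tail} is a limit, all three cases apply along it. They give the bound $\min E_{hg}(q_0,\mu)$, which is at most $\beta^*$ because every $\mu$ on $\mathcal W$ is the limit of some design.

\section{Proof of Thm.~\ref{thm:main}}\label{app:main}
(a) Each $E_{hg}(q_0,\cdot)$ is a supremum of continuous functions, so it is lower semicontinuous. A limit of measures with at most $k$ atoms has at most $k$ atoms, and these can be approximated by channels $W_q$. With Thm.~\ref{thm:exponent}, this proves \eqref{eq:betak}. In the same way, $\beta^*$ is a supremum over finite mixtures of channels $W_q$.

Take such a mixture, fix $q_0$, and fix a nearly optimal $s$ for each ordered pair. As the proportions vary, the array of values $\Lambda_{hg}(s)$ ranges over a polytope in $\mathbb R^K$. Move from the given point in the direction $-\one$ as far as possible within the polytope. No coordinate increases, and the endpoint lies in a face of dimension at most $K-1$. By Carath\'eodory's theorem, it is produced by at most $K$ of the channels. So $\beta^*=\beta_K$.

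(b) Let $\gamma=\sup_qC_{12}(\delta_{W_q})$. If all agents hold $q$, then $\Lambda_{hg}(s)=\log\sum_aW_q(a|h)^{1-s}W_q(a|g)^s$. Since $s_{hg}\ge1$, Thm.~\ref{thm:exponent} and Lem.~\ref{lem:holder} give the exponent $C_{12}(\delta_{W_q})$.

The bound $\beta_\co\le\gamma$ is essentially known \cite{Tsitsiklis,ChenP}. We include the tilting argument, in the manner of \cite{SGB}. For arbitrary local rules with channels $W_i$, put
\[
\psi(s)=\frac1N\sum_i\log\sum_aW_i(a|1)^{1-s}W_i(a|2)^s.
\]
Each inner sum is at least $\int\min(f_1,f_2)>0$ and is concave in $W_i$. By the Neyman--Pearson lemma, $W_i$ lies in the closed convex hull of the channels $W_q$ and their relabelings. So $\psi\ge-\gamma$ on $[0,1]$. Also, $\psi$ is convex and vanishes at $0$ and $1$.

Let $s$ minimize $\psi$ on $[\epsilon,1-\epsilon]$. Let $p_1,p_2$ be the laws of the decision vector, and put $S=\log(p_2/p_1)$. Under the law proportional to $p_1^{1-s}p_2^s$, the variable $S$ has mean $N\psi'(s)$. Its variance is $O_\epsilon(N)$, because $x^{1-s}y^s\log^2(y/x)$ is bounded on $(0,1]^2$. By Jensen's inequality under this law,
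\[
\sum\min(p_1,p_2)\ge\exp\big(N\psi(s)-\mathbb E[sS^++(1-s)S^-]\big).
\]
Now $\psi'(s)>0$ only if $s=\epsilon$, and $\psi'(s)<0$ only if $s=1-\epsilon$. In either case, convexity gives $|\psi'(s)|\le\gamma/(1-\epsilon)$. So the right side is at least $\exp(-N\gamma/(1-\epsilon)-O_\epsilon(\sqrt N))$. The two error probabilities of any fusion rule sum to at least $\int\min(f_1,f_2)\cdot\sum\min(p_1,p_2)$. Letting $\epsilon\to0$ finishes the proof.

\section{Proof of Thm.~\ref{thm:sharp}}\label{app:sharp}
We index $\mathbb R^K$ by ordered pairs $h\ne g$. The antisymmetric part of an array $\phi$ is $\phi^\as_{hg}=(\phi_{hg}-\phi_{gh})/2$, and $\phi$ is symmetric if $\phi^\as=0$.

\subsection{The Reference Channel}
Let $U(a|h)$ be $4/(M+3)$ for $a=h$ and $1/(M+3)$ otherwise. Any two rows have Chernoff information $\gamma_0=\log\frac{M+3}{M+2}$, attained at $s=1/2$. For a channel $W$, define
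\begin{align*}
\Phi_{hg}(W)&=\gamma_0+\log\sum_aW(a|h)\,2^{e_g(a)-e_h(a)}\\
&=\gamma_0+\log\big(1+W(g|h)-\tfrac12W(h|h)\big).
\end{align*}
The map $\Phi$ is smooth, and $\Phi(U)=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\log\sum_a\sqrt{W(a|h)W(a|g)}\le-\gamma_0+\tfrac12(\Phi_{hg}+\Phi_{gh})(W).
\end{equation}
The derivative of $\Phi$ at $U$ is $(DX)_{hg}=e^{\gamma_0}(X(g|h)-\frac12X(h|h))$, acting on matrices with $\sum_aX(a|h)=0$. It is an isomorphism onto $\mathbb R^K$, since summing over $g\ne h$ recovers $X(h|h)$.

Suppose a symbol with likelihood vector $x$ is moved from decision $k$ to decision $a$. The channel changes by $X(\cdot|h)=x_h(e_a-e_k)$. Write $d(k,a,x)=DX$, which is linear in $x$. Up to the factor $e^{\gamma_0}$, its nonzero entries are, for $h\notin\{k,a\}$,
\begin{equation}\label{eq:d}
\begin{aligned}
d_{ka}&=\tfrac32x_k,& d_{kh}&=\tfrac12x_k,& d_{ha}&=x_h,\\
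d_{ak}&=-\tfrac32x_a,& d_{ah}&=-\tfrac12x_a,& d_{hk}&=-x_h.
\end{aligned}
\end{equation}
If $x$ is positive and $x_k>x_a$, it follows that
\begin{equation}\label{eq:signs}
\ip\one d>0,\qquad\sum_{g\ne i}(d_{gi}-d_{ig})>0\quad\text{for all }i\ne k.
\end{equation}

Let $v^{ka}$ equal $2$ in coordinates $k,a$ and $1$ elsewhere. By \eqref{eq:d}, $d(k,a,v^{ka})$ is antisymmetric. For $k<a$, these arrays form a \emph{basis of the antisymmetric arrays}. Indeed, up to the factor $e^{\gamma_0}$, they are the images of the standard basis under
\[
\phi_{hg}\mapsto\phi_{hg}+\sum_i\phi_{hi}-\sum_i\phi_{gi},
\]
whose quadratic form $\|\phi\|^2+2\sum_h(\sum_i\phi_{hi})^2$ is positive definite.

Call a stochastic kernel $\rho$ on $[M]$ \emph{admissible} if $\rho(a|k)>0$ with $a\ne k$ implies $\rho(a|a)=1$. Admissible kernels form a closed set. Put $|\rho|=\sum_{a\ne k}\rho(a|k)$, and let $U\rho$ be $U$ followed by $\rho$. For $W=U\rho$, the sum in \eqref{eq:cs} is at least $e^{-\gamma_0}$, because $\sqrt{xy}$ is superadditive. If $p=\rho(a|k)>0$, the sum for the pair $\{a,k\}$ is at least $e^{-\gamma_0}+p/(M+3)$, because
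\[
\sqrt{(4+p)(1+4p)}\ge(2+2p)+p,\qquad0\le p\le1.
\]
Hence $\ip\one{\Phi(U\rho)}\ge c|\rho|$. Also $\Phi(U\rho)=O(|\rho|)$. Using \eqref{eq:signs} as well, we can fix an open neighborhood $\mathcal N$ of $\one$, consisting of positive arrays, such that every $\lambda\in\mathcal N$ satisfies
\begin{equation}\label{eq:N}
\begin{gathered}
\ip\lambda{\Phi(U\rho)}\ge c|\rho|,\\
\ip\lambda{d(k,h,x)}>0,\qquad\ip\lambda{d(a,h,x)}>0,
\end{gathered}
\end{equation}
for all admissible $\rho$, all $x$ near $v^{ka}$, and all $h\notin\{k,a\}$.

\subsection{Rare Symbols}
A \emph{rare symbol} in the \emph{chain} $(k,a)$ is a positive multiple $x$ of a vector near $v^{ka}$, with $x_k>x_a$. We take the neighborhood small enough that \eqref{eq:N} holds and $\log(x_a/x_h)>0.6$ for $h\notin\{k,a\}$. The symbol has \emph{label} $k$ and \emph{position} $\log(x_k/x_a)$. An agent with log-weights $u\in\mathbb R^M$ prefers $a$ to $k$ on this symbol when $u_a-u_k$ exceeds its position. Given a finite family of rare symbols, let $\xi(u)$ be the sum of $d(k,a,x)$ over the symbols for which this happens.

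\begin{lem}\label{lem:rare}
There are a finite family of rare symbols with positions below $0.1$, an array $\lambda\in\mathcal N$, and points $u^0=0,u^1,\dots,u^{K-1}$ with the following properties. Here $\xi^j=\xi(u^j)$ and $A=\lambda^\as$.
\begin{enumerate}
\item[(i)] The map $\xi$ is constant near each $u^j$, and $\xi^0=0$. The arrays $\xi^1,\dots,\xi^{K-1}$ form a basis of $\lambda^\perp$, and their sum is symmetric.
\item[(ii)] There are sets $\Omega_j$ at positive distance from one another, on which all $|u_a-u_k|<0.1$, such that for every $u$ either $\ip\lambda{\xi(u)}>0$, or $u\in\Omega_j$ and $\xi(u)=\xi^j$ for some $j$.
\item[(iii)] Each chain $(k,k+1)$, with indices modulo $M$, has a symbol called its \emph{gate} with $\ip A{d(k,k+1,x)}<0$. The position of every symbol that is not a gate exceeds $M-1$ times the largest gate position.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
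\emph{Weights.} Since $M\ge3$, the $M$ pairs $\{k,k+1\}$ are distinct. By the basis property, some antisymmetric $A^0$ satisfies $\ip{A^0}{d(k,k+1,x)}<0$ for all $k$ and all $x$ near $v^{k,k+1}$.

Choose a symmetric $\lambda^0\in\mathcal N$ whose $\binom M2$ values are distinct. Call $\ip{\lambda^0}{d(k,a,x)}$ the \emph{energy} of a symbol. It vanishes at $x=v^{ka}$. Its derivative in a third coordinate $x_h$ is $e^{\gamma_0}(\lambda^0_{ha}-\lambda^0_{hk})\ne0$. So any small position and any small energy are realized together by some $x$ near $v^{ka}$.

\emph{Positions.} Write $t^j_{ka}=u^j_a-u^j_k$. Choose $u^1,\dots,u^{K-1}$ small and generic, with the coordinates of $u^1$ increasing and those of $u^2$ decreasing. Then every ordered pair has some $t^j_{ka}>0$. By genericity, for distinct $k,a,h$,
\begin{equation}\label{eq:generic}
t^i_{ka}+t^j_{ah}+t^l_{hk}\ne0\quad\text{unless }i=j=l.
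\end{equation}
Choose $\omega>0$ so that all these nonzero sums exceed $10\omega$ in absolute value. Taking $j=l$ shows that $|t^i_{ka}-t^j_{ka}|>10\omega$ for $i\ne j$.

Fix a small $\varepsilon>0$. The first symbol of chain $(k,a)$ has energy $\varepsilon$. If $a=k+1$, it is the gate and has position $\omega/M$. Otherwise it has position $\omega$. For each $j$ with $t^j_{ka}>0$, add a symbol of energy $-\varepsilon$ at $t^j_{ka}-\omega$ and one of energy $\varepsilon$ at $t^j_{ka}+\omega$. The energies alternate along each chain. So an initial segment has positive energy if its length is odd, and zero energy if its length is even.

\emph{Scaling.} Multiply all vectors of chain $(k,a)$ by a common positive factor. This preserves the positions and the last property. We then have
\[
\sum_j\xi^j=\sum_{k\ne a}n_{ka}\,d(k,a,\bar x^{ka}),
\]
where $\bar x^{ka}$ is a fixed average of vectors near $v^{ka}$ and the $n_{ka}>0$ are ours to choose. Put $n_{ka}=1$ for $k>a$, and regard $(\sum_j\xi^j)^\as=0$ as a square linear system for the other $n_{ka}$. If every $\bar x^{ka}$ were $v^{ka}$, the basis property would make it nonsingular, with solution $n_{ka}=1$. So it has a positive solution if the neighborhoods of the $v^{ka}$ are small enough, a condition that depends only on $M$. Now $\sum_j\xi^j$ is symmetric, and each $\xi^j$ is orthogonal to $\lambda^0$.

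\emph{Perturbation.} Add a small vector $z$ to the symbol at $t^j_{ka}-\omega$, and subtract it from the one at $t^j_{ka}+\omega$. This changes $\xi^j$ by $d(k,a,z)$ and changes no other $\xi^i$. For $j\ge1$, it can be done for one orientation of every pair, and the resulting changes span $\mathbb R^K$. So all small changes of $(\xi^1,\dots,\xi^{K-1})$ are realized by small changes of the symbols.

Let $\lambda=\lambda^0+\eta A^0$ with small $\eta>0$. Choose a nonzero symmetric $\sigma\perp\lambda^0$ near $\sum_j\xi^j$. Then $\sigma\perp\lambda$. Replace $\xi^1,\dots,\xi^{K-2}$ by nearby points of $\lambda^\perp$ that form a basis of it together with $\sigma$. Replace $\xi^{K-1}$ by $\sigma$ minus their sum. All changes can be made arbitrarily small, so (i) and (iii) hold.

\emph{Proof of (ii).} The sum $\xi(u)$ consists of one initial segment from each chain. There are finitely many such patterns. So after a small perturbation we still have $\ip\lambda{\xi(u)}>0$ whenever some segment is odd. Suppose all segments are even. Then each pair $\{k,a\}$ has an index $j$ such that $|u_a-u_k-t^j_{ka}|\le2\omega$ and its two segments are those of $u^j$. The differences of $u$ sum to zero around a triangle. By \eqref{eq:generic} and the choice of $\omega$, the three sides have the same index, and hence so do all pairs. Thus $\xi(u)=\xi^j$, and $u$ lies in
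\[
\Omega_j=\{u:|u_a-u_k-t^j_{ka}|\le2\omega\text{ for all }k,a\}.
\]
These sets are at positive distance from one another.
\end{IEEEproof}

\subsection{The Observation Model}
Let $0<\alpha<1/K$, to be fixed below. Put $\theta=-\alpha\sum_j\xi^j$, which is symmetric and orthogonal to $\lambda$, and put $\Theta=D^{-1}\theta$. For small $\tau>0$, the signal is a pair $(B,Z)$ whose components are independent given $H=h$. The variable $Z$ has density $(1+\tau^2hz)/2$ on $[-1,1]$. The variable $B$ is either a rare symbol $x$ or a \emph{main symbol} $k\in[M]$, whose label is $k$:
\begin{align*}
\mathbb P_h[B=x]&=\tau x_h,\\
\mathbb P_h[B=k]&=U(k|h)+\tau\Theta(k|h)-\tau\sum_{x\text{ labeled }k}x_h.
\end{align*}
Placing the copies of $[-1,1]$ side by side makes the signal a bounded real variable with a density. The likelihood ratios are bounded, so all $s_{hg}=\infty$. Given $B$, two weighted likelihoods agree for at most one $z$, so the model is tie-free.

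Fix a belief with log-weights $u$ and channel $W$. Given $Z=z$, the agent treats $B$ as if its log-weights were $u(z)=u+O(\tau^2)$. Let $\rho(a|b)$ be the fraction of $z\in[-1,1]$ for which symbol $b$ leads to decision $a$. We write $\rho$ alone for the restriction to main symbols.

This kernel is admissible. Indeed, if main symbol $k$ ever leads to $a\ne k$, then $u_a\ge\max_hu_h-O(\tau)$, and so main symbol $a$ always leads to $a$.

A symbol \emph{moves} when it leads to a decision other than its label. The move is \emph{regular} if the symbol is in a chain $(k,a)$ and leads to $a$. Any other move from $k$ to $a$ requires $u_a-u_k>1/2$. Writing $k_x$ for the label of a rare symbol $x$, define
\[
m=\frac{|\rho|}\tau+\sum_x\big(1-\rho(k_x|x)\big),\qquad\phi=\frac{\Phi(W)}\tau-\theta.
\]
We have $W=U\rho+\tau(\Theta+X)+O(\tau|\rho|+\tau^2)$, where $X$ collects the moves of the rare symbols. Therefore $W-U=O(\tau(1+m))$ and
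\begin{equation}\label{eq:phi}
\phi=\frac{\Phi(U\rho)}\tau+\sum_{x,a}\rho(a|x)\,d(k_x,a,x)+O(\tau(1+m)).
\end{equation}

\begin{lem}\label{lem:est}
For small $\tau$ the following hold, with constants independent of $\tau$, $\alpha$, and the belief.
\begin{enumerate}
\item[(a)] $\phi=O(m+\tau)$ and $\ip\one\phi\ge cm-O(\tau)$.
\item[(b)] $\ip\lambda\phi\ge c\min_j\|\phi-\xi^j\|-O(\tau)$.
\item[(c)] If $|\rho|$ is small enough, then $\|\phi^\as\|\ge cm-O(\tau)$.
\item[(d)] If $m<1$, then $-\ip A\phi\ge cm-O(\tau)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Part (a) follows from \eqref{eq:phi}, \eqref{eq:signs}, and \eqref{eq:N}.

(b) Suppose first that all moves are regular. Then $\phi$ is within $O(\tau)$ of the average of $\xi(u(z))$ over $z$. The points $u(z)$ meet at most one set $\Omega_j$, and $\xi$ takes finitely many values. By Lem.~\ref{lem:rare}(ii), there is a single $j$ with $\ip\lambda{\xi(u(z))}\ge c\|\xi(u(z))-\xi^j\|$ for all $z$. Averaging gives the claim.

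If some move is not regular, then no $u(z)$ lies in any $\Omega_j$, so $\ip\lambda{\xi(u(z))}\ge c$ for all $z$. The actual decisions on rare symbols differ from those recorded by $\xi(u(z))$ only by further moves to third decisions. By \eqref{eq:N}, these increase the inner product with $\lambda$, and the main symbols contribute at least $c|\rho|/\tau$. So $\ip\lambda\phi\ge c(1+m)$, and (a) gives the claim.

(c) Let $i$ maximize $u_i$. For small $\tau$, no symbol labeled $i$ moves. Also,
\[
\Phi(U\rho)=\sum_{a\ne k}\rho(a|k)\,d(k,a,U(k|\cdot))+O(|\rho|^2).
\]
Apply the second inequality of \eqref{eq:signs} to each move in \eqref{eq:phi}. This gives $\sum_g(\phi_{gi}-\phi_{ig})\ge(c-O(|\rho|+\tau))m-O(\tau)$.

(d) Suppose some move is not a regular move of a gate. By Lem.~\ref{lem:rare}(iii), some $u_a-u_k$ then exceeds $M-1$ times the largest gate position by a fixed margin. The path $k,k+1,\dots,a$ has at most $M-1$ steps. So on one step, $u_{i+1}-u_i$ exceeds the position of its gate by a fixed margin. That gate moves for every $z$, and $m\ge1$. Thus, if $m<1$, only regular moves of gates occur, and the claim follows from \eqref{eq:phi} and Lem.~\ref{lem:rare}(iii).
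\end{IEEEproof}

\subsection{Nearly Optimal Designs}
By Thm.~\ref{thm:main}(a), it suffices to consider mixtures $\mu$ of at most $K$ channels $W_q$. Put
\[
\Delta=\|W_{q_0}-U\|+\int\|W-U\|\,d\mu(W).
\]

\begin{lem}\label{lem:local}
If $\min E_{hg}\ge\gamma_0-o(1)$ along a sequence of such designs with $\tau\to0$, then the kernel of $q_0$ tends to the identity and $\Delta\to0$.
\end{lem}
\begin{IEEEproof}
Passing to subsequences, we may assume that the proportions and all the kernels converge. For an admissible $\rho$ and $0<s<1$, H\"older's inequality gives
\[
\sum_b(U\rho)(b|h)^{1-s}(U\rho)(b|g)^s\ge e^{-\gamma_0}.
\]
If $\rho(a|k)>0$ with $a\ne k$, this is strict for $\{h,g\}=\{a,k\}$, because decision $a$ merges two symbols with different likelihood ratios. The integral defining $C_{hg}(\mu)$ converges uniformly in $s\in[0,1]$, since likelihood ratios are uniformly bounded, and it vanishes at $s=0,1$. So a group with positive limiting proportion and such a limiting kernel would give $\lim C_{ak}(\mu)<\gamma_0$, contrary to Lem.~\ref{lem:holder}. Hence $\int\|W-U\|\,d\mu\to0$.

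Now consider the fusion agent. Since $E_{hg}>0$, we have $\ell_{hg}\ne0$, and we may assume $\ell_{hg}/\|\ell_{hg}\|\to\bar\ell$. For any distribution $T$ on $[M]$,
\[
-\log\sum_aW(a|h)e^{s\ell_{hg}(a)}\le\mathrm{KL}(T\|W(\cdot|h))-s\ip T{\ell_{hg}}.
\]
Use this for groups with positive limiting proportion, and the bound $s\|\ell_{hg}\|$ for the others. If $\ip T{\bar\ell}>0$, we get $\gamma_0\le\mathrm{KL}(T\|U(\cdot|h))$. By continuity, $\ip T{\bar\ell}\le0$ on the convex set $\{\mathrm{KL}(T\|U(\cdot|h))\le\gamma_0\}$. Likewise, $\ip T{\bar\ell}\ge0$ on the corresponding set for $g$.

The distribution $T^*\propto\sqrt{U(\cdot|h)U(\cdot|g)}$ is on the boundary of both sets. So $\ip{T^*}{\bar\ell}=0$, and $T^*$ maximizes $\ip T{\bar\ell}$ on the first set. By Lagrange multipliers, $\bar\ell$ is a nonnegative multiple of $e_g-e_h$ plus a constant. The constant is zero because $T^*(g)=T^*(h)$. In particular, for all $a\ne k$,
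\begin{equation}\label{eq:ratio}
\ell_{ka}(a)/\ell_{ak}(k)\to1,
\end{equation}
and eventually every decision is possible under $q_0$.

Suppose the limiting kernel of $q_0$ has $\rho(a|k)>0$ with $a\ne k$. Then $w_{0,a}/w_{0,k}\ge4-o(1)$, so \eqref{eq:onevote} gives $\ell_{ak}(k)\ge\log4-o(1)$. But decision $a$ includes a nonvanishing part of main symbol $k$, so $\lim\ell_{ka}(a)<\log4$. This contradicts \eqref{eq:ratio}.
\end{IEEEproof}

For small $\Delta$, the array $E=(E_{hg})$ satisfies
\begin{equation}\label{eq:expand}
E=\gamma_0\one-\int\Phi(W)\,d\mu(W)+\Phi(W_{q_0})^\as+O(\Delta^2).
\end{equation}
To see this, note that at $\Delta=0$ we have $\ell_{hg}=\ell^*:=(e_g-e_h)\log4$, and the convex function $\Lambda_{hg}$ has a nondegenerate minimum at $s=1/2$. In general, $\Lambda_{hg}$ and its first two derivatives change by $O(\Delta)$ on $[0,1]$. So $E_{hg}=-\Lambda_{hg}(1/2)+O(\Delta^2)$. Taylor's formula gives
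\begin{align*}
\Lambda_{hg}(\tfrac12)&=-\gamma_0+\int\Phi_{hg}\,d\mu+\tfrac12\ip{T^*}{\ell_{hg}-\ell^*}+O(\Delta^2),\\
\ip{T^*}{\ell_{hg}-\ell^*}&=\Phi_{gh}(W_{q_0})-\Phi_{hg}(W_{q_0})+O(\Delta^2),
\end{align*}
which proves \eqref{eq:expand}.

\subsection{Counting the Groups}
Give the fusion agent the log-weights $u^0=0$. Give a fraction $\alpha$ of the local agents the log-weights $u^j$ for each $j\ge1$, and give the rest $u^0$. Group $j$ has $\Phi(W)=\tau(\theta+\xi^j)+O(\tau^2)$. So \eqref{eq:expand} and the definition of $\theta$ yield
\begin{equation}\label{eq:ach}
\beta^*\ge\gamma_0-O(\tau^2).
\end{equation}

Conversely, take any sequence of designs with $\tau\to0$, at most $K$ groups, and $\min E_{hg}\ge\gamma_0-o(\tau)$. Put $F=(E-\gamma_0\one)/\tau$, whose entries are at least $-o(1)$. Let $\phi_0,m_0$ refer to $q_0$, and let $\bar\phi,\bar m$ be the averages over the groups. By Lem.~\ref{lem:local}, $\Delta^2/\tau=o(1+\bar m+m_0)$. Since $\theta^\as=0$, \eqref{eq:expand} becomes
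\begin{equation}\label{eq:F}
F=-\theta-\bar\phi+\phi_0^\as+o(1+\bar m+m_0).
\end{equation}
Take the inner product with $\one$ and use Lem.~\ref{lem:est}(a). This gives
\[
\bar m\le O(\alpha)+o(1+\bar m+m_0).
\]
Next, \eqref{eq:F} bounds every entry of $\phi_0^\as$ from below. By antisymmetry it bounds the norm of $\phi_0^\as$, and Lem.~\ref{lem:est}(a),(c) give
\[
m_0\le O(\alpha+\bar m)+o(1+\bar m+m_0).
\]
Hence $\bar m+m_0\le C\alpha+o(1)$, with $C$ independent of $\alpha$ and of the sequence. We now fix $\alpha<\min\{1/K,1/(2C)\}$. Then $m_0<1$ eventually, and the error term in \eqref{eq:F} is $o(1)$.

Taking the inner product of \eqref{eq:F} with $\lambda$ gives
\[
\ip\lambda F+\ip\lambda{\bar\phi}+\big(-\ip A{\phi_0}\big)=o(1).
\]
Each of the three terms is at least $-o(1)$, by positivity of $\lambda$ and Lem.~\ref{lem:est}(b),(d). So each tends to zero. It follows that $F\to0$, that $\phi_0\to0$, and that the average of $\min_j\|\phi-\xi^j\|$ over the groups tends to zero. By \eqref{eq:F}, $\bar\phi\to-\theta$.

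Assign each group to a nearest $\xi^j$, and let $\nu_j$ be the total proportion assigned to $\xi^j$. Then $\sum_j\nu_j\xi^j\to\alpha\sum_j\xi^j$. Linear independence gives $\nu_j\to\alpha$ for $j\ge1$, and so $\nu_0\to1-(K-1)\alpha>0$. The designs therefore eventually have $K$ groups.

Thus no such sequence has at most $K-1$ groups, and every such sequence has $F\to0$. For all small $\tau$, this means
\begin{equation}\label{eq:conv}
\beta_{K-1}\le\gamma_0-c\tau,\qquad\beta^*\le\gamma_0+o(\tau).
\end{equation}
With \eqref{eq:ach}, we obtain $\beta_{K-1}<\beta^*$.

Finally, $A\ne0$ by Lem.~\ref{lem:rare}(iii). The array $\psi=-\one+\ip\lambda\one A/\|A\|^2$ lies in $\lambda^\perp$, and its symmetric part is $-\one$. For a small fixed $\eta>0$, there are proportions $\nu_j>0$ with $\sum_j\nu_j\xi^j=-\theta+\eta\psi$. Use the log-weights $u^j$ in these proportions, so that $\int\Phi\,d\mu=\tau\eta\psi+O(\tau^2)$. Fuse the decisions by maximum likelihood with the true channels. The Bhattacharyya bound and \eqref{eq:cs} give $\beta_\co\ge\gamma_0+\eta\tau-O(\tau^2)$. By \eqref{eq:conv}, $\beta^*<\beta_\co$ for small $\tau$.

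\section{Proof of Thm.~\ref{thm:gap}}\label{app:gap}
\subsection{The Observation Model}
Put $\zeta=\delta^2$. The signal is a pair $(B,Z)$ whose components are independent given $H=h$. The vector $Z\in(0,\infty)^M$ has density $z_h^{-\zeta}e^{-\sum_az_a}/\Gamma(1-\zeta)$, which makes the model tie-free. For $k\in[M]$ and integers $n\ge1$,
\begin{align*}
\mathbb P_h[B=k]&=\begin{cases}\delta,&k=h,\\2\delta,&k\ne h,\end{cases}\\
\mathbb P_h[B=(k,n)]&=\begin{cases}\kappa n^{-2},&k=h,\\\kappa n^{-2}e^{-n},&k\ne h.\end{cases}
\end{align*}
The remaining probability, which is $1-O(\delta)$ and does not depend on $h$, goes to $B=0$. Direct computation gives $s_{hg}=1/\zeta$ if $\kappa=0$, and $s_{hg}=1$ if $\kappa>0$.

Fix a belief with weights $w$ and channel $W$. Let $p_a(b)$ be proportional to $(w_a\mathbb P_a[B=b])^{1/\zeta}$ and sum to one over $a$, and put $p_a=p_a(0)$. Given $B=b$, the agent minimizes $Z_a/p_a(b)$. This is the exponential race behind the logit choice model \cite{McFadden}. Under $H=h$, the variable $Z_h$ is gamma with shape $1-\zeta$ and the others are standard exponential. So the agent declares $h$ with probability $p_h(b)^{1-\zeta}$, and the other decisions share the rest in proportion to $p_a(b)$.

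Let $V(a|h)=\sum_b\mathbb P_h[B=b]\,p_a(b)$, which is at least $p_a/2$. Since $p\le p^{1-\zeta}\le(1-\zeta)p+\zeta$ on $[0,1]$,
\begin{equation}\label{eq:WV}
(1-\zeta)V(a|h)\le W(a|h)\le V(a|h)+\zeta e_h(a).
\end{equation}
With $r_a(k)=\kappa\sum_nn^{-2}(1-e^{-n})\,p_a((k,n))$, we have
\begin{equation}\label{eq:V}
V(a|g)-V(a|h)=\delta\big(p_a(h)-p_a(g)\big)+r_a(g)-r_a(h).
\end{equation}
The symbol $k$ only lowers the weight of $k$, and $(k,n)$ only raises it. Hence
\begin{equation}\label{eq:p}
\begin{gathered}
p_a(k)\le\frac{p_a}{1-p_k},\qquad r_a(k)\le2\kappa,\\
p_a(k)\ge p_a,\quad r_a(k)\le2\kappa p_a\qquad(a\ne k).
\end{gathered}
\end{equation}
In particular, any two rows of $W$ differ by $O(\delta)$.

\subsection{Lower Bounds}
Use $M$ equal groups. Group $k$ has weight $3$ on $k$, weight $2$ on $k+1$ (modulo $M$), and weight $1$ elsewhere. Outside an event of probability $O(\delta^2)$, it declares $k+1$ if $B=k$ and declares $k$ otherwise. Let $W_k$ be its channel, and let $x=e_g-e_h$. Since $\sum_kx(k)=0$, for $0<t\le1$ we have
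\begin{align*}
&\sum_k\log\sum_aW_k(a|h)e^{tx(a)}\\
&\quad=t\sum_k\mathbb P_h[B=k]\big(x(k+1)-x(k)\big)+O(t^2\delta+\delta^2)\\
&\quad=-t\delta\big(x(h+1)-x(h)\big)+O(t^2\delta+\delta^2).
\end{align*}
As $x(h+1)-x(h)\ge1$, this is at most $-c\delta$ for a small fixed $t$. By the Chernoff bound, plurality voting gives $\beta_\co\ge c\delta$ for every $\kappa$.

Now let $\kappa=0$, and give the fusion agent equal weights. By symmetry, $\ell_{hg}=\ell_0x$ for a scalar $\ell_0$. By \eqref{eq:WV} and \eqref{eq:V}, $\ell_0\ge c\delta$. Then $s=t/\ell_0=O(1/\delta)$ is below $s_{hg}=\delta^{-2}$, and Thm.~\ref{thm:exponent} gives $\beta^*\ge c\delta$.

\subsection{Upper Bounds}
Let $\bar E_{hg}=\sup_{0\le s\le1}-\Lambda_{hg}(s)\le E_{hg}$. We claim that for all $0\le\kappa\le\delta^2$, all $q_0$, and all finite mixtures $\mu$ of channels $W_q$,
\begin{equation}\label{eq:claim}
\min_{h\ne g}\bar E_{hg}=O(\delta^{3/2}).
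\end{equation}
For $\kappa>0$ we have $\bar E_{hg}=E_{hg}$, so this bounds $\beta^*$. For $\kappa=0$ it bounds $\beta_1$ through Lem.~\ref{lem:holder}, because $C_{hg}(\delta_{W_q})=\bar E_{hg}(q,\delta_{W_q})$.

We may assume that all $\bar E_{hg}>0$. Jensen's inequality then gives
\begin{equation}\label{eq:jensen}
0<\bar E_{hg}\le-\int\sum_aW(a|h)\ell_{hg}(a)\,d\mu(W).
\end{equation}
Let $p$, $r$, and $V$ refer to $q_0$. By symmetry, assume $p_1\ge p_2\ge\dots\ge p_M$.

\emph{Case 1: $p_2\ge\sqrt\delta$.} Then $p_1$, $p_2$, $1-p_1$, and $1-p_2$ are all at least $\sqrt\delta$. By \eqref{eq:WV}--\eqref{eq:p},
\[
|W_{q_0}(a|2)-W_{q_0}(a|1)|=O(\sqrt\delta)\,W_{q_0}(a|1)
\]
for every $a$, so $\ell_{12}=O(\sqrt\delta)$. Add \eqref{eq:jensen} for $(1,2)$ and $(2,1)$. Since the rows of each $W$ differ by $O(\delta)$, we get $\bar E_{12}+\bar E_{21}=O(\delta^{3/2})$.

\emph{Case 2: $p_2<\sqrt\delta$.} Then $1-p_1\le(M-1)\sqrt\delta$. We first show that, for every $g\ne1$,
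\begin{equation}\label{eq:scores}
\ell_{1g}(a)\ge-O(\delta)\ \text{ for all }a,\qquad\ell_{1g}(g)\ge c\sqrt\delta.
\end{equation}
For $a=1$, the first bound holds because $W_{q_0}(1|1)\ge c$. For $a\ne1$, it follows from \eqref{eq:WV} and
\begin{equation}\label{eq:diff}
V(a|g)-V(a|1)\ge\delta p_a(1)+r_a(g)-O(\delta p_a),
\end{equation}
which is a consequence of \eqref{eq:V} and \eqref{eq:p}.

If $w_{0,g}\le w_{0,1}/2$, the second bound follows from \eqref{eq:onevote}, since every decision is possible in this model. Otherwise $2^{-1/\zeta}p_1<p_g<\sqrt\delta$, and so
\[
p_g(1)=\frac{p_g}{1-p_1+2^{-1/\zeta}p_1}\ge\frac{p_g}{M\sqrt\delta}.
\]
Thus $y=\delta p_g(1)+r_g(g)$ is at least $\sqrt\delta\,p_g/M$. By \eqref{eq:p} and $e^{-n}\le1-e^{-n}$, we have $V(g|1)=O(p_g+y)$. Then \eqref{eq:diff} gives $V(g|g)/V(g|1)\ge1+c\sqrt\delta$, and \eqref{eq:WV} completes the proof of \eqref{eq:scores}.

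By \eqref{eq:jensen} and \eqref{eq:scores}, $\int W(g|1)\,d\mu=O(\sqrt\delta)$ for all $g\ne1$. Let $\tilde p$ denote the vector $p$ of a local belief. Since $W(g|1)\ge c\tilde p_g$, the average of $1-\tilde p_1$ over the groups is $O(\sqrt\delta)$. By \eqref{eq:p}, both $\tilde p_1(2)$ and $\tilde p_1(3)$ are at least $\tilde p_1$. So by \eqref{eq:WV} and \eqref{eq:V}, rows $2$ and $3$ of a local channel are at total variation distance
\[
\mathrm{TV}=O\big(\delta(1-\tilde p_1)+\delta^2\big).
\]
Since $\sum_aW(a|2)^{1-s}W(a|3)^s\ge1-\mathrm{TV}$, we obtain $C_{23}(\mu)=O(\delta^{3/2})$. Lem.~\ref{lem:holder} now gives \eqref{eq:claim}.

\end{document}
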